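# Constant Volatility Is Least Favorable: Minimax Inference near a Unit Root under Arbitrary Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sarkar and Wells showed that the least-squares estimator of a root $\rho_n=1\pm c/k_n$ keeps its homoskedastic Gaussian and Cauchy limits under one model of nearly nonstationary volatility. We ask how much of this accuracy remains available, for symmetric errors, with no volatility model at all. Below unity, all of it does. We construct a confidence interval that is asymptotically valid without smoothness, stationarity, mixing or moment conditions on the volatility, and is asymptotically never longer than the homoskedastic interval. We also find the exact cost of unknown volatility. Over all paths whose largest and smallest variances differ by a factor of at most $e^{R_n}$, the minimax asymptotic variance under Gaussian innovations is $2c/(nk_n)+R_n/n^2$. Variance ratios of order $\exp\{o(n/k_n)\}$ therefore cost nothing, and this range is sharp. Above unity, the minimax error is the homoskedastic Cauchy error multiplied by $e^{R_n/2}$. At a fixed stationary root, every nonzero range has a positive cost.

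## 1 Introduction

Persistent economic series seldom have a stable variance, and the mechanism that moves the variance is seldom known. Consider the autoregression

$$y_t=\rho y_{t-1}+u_t,\qquad t=1,\dots,n,\tag{1}$$

with $\rho=\rho_n=1\pm c/k_n$, where $k_n\to\infty$ and $k_n=o(n)$. For i.i.d. errors, Phillips and Magdalinos (2007) proved that the least-squares estimator satisfies

$$\sqrt{nk_n}\,(\hat\rho-\rho_n)\Rightarrow\mathcal N(0,2c)\quad(\rho_n<1),\qquad \frac{k_n\rho_n^n}{2c}(\hat\rho-\rho_n)\Rightarrow\mathcal C\quad(\rho_n>1),\tag{2}$$

where $\mathcal C$ is standard Cauchy. Phillips (2023) derived confidence intervals from these limits.

Sarkar and Wells (2025) showed that (2) still holds when $u_t=\sigma_t\varepsilon_t$ and $\log\sigma_t^2$ is a Gaussian autoregression whose coefficient $\phi_n$ tends slowly to one. Their assumptions imply $(1-\phi_n)^{-1}=o(\log n)$. The volatility then averages out and cancels from the estimator. Their later work on date-stamping also assumes a law of large numbers for $\sigma_t^2$ (Sarkar and Wells, 2026). Without such averaging least squares can fail badly, as Example 5.1 shows. This leaves a question about the model rather than the estimator: *is the accuracy in (2) attainable whatever the volatility does?*

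Three lines of work come close to this question. The first gives intervals that are valid uniformly in the root when the errors are stationary and mixing and have enough moments (Andrews and Guggenberger, 2014; Andrews, Li and Zheng, 2026). The second treats the variance as a regular function of $t/n$. At a fixed root the least-squares variance is then inflated by $\int\sigma^4/(\int\sigma^2)^2$ (Phillips and Xu, 2006), and efficiency is recovered by estimating the variance function (Xu and Phillips, 2008; see also Boswijk and Zu, 2018, and Zhu, 2019). The third uses signs, which give valid tests under arbitrary volatility but lose efficiency in the Gaussian homoskedastic model (Campbell and Dufour, 1995; So and Shin, 2001). We know of no result that determines the attainable accuracy when the volatility path is too irregular to be estimated.

### 1.1 Econometric Implications

Let $R_n$ bound the logarithm of the ratio of the largest to the smallest variance in the sample. For Gaussian innovations we obtain the following minimax error laws.

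| Root | Constant volatility | Arbitrary volatility of log-range $R_n$ |
|---|---|---|
| $1-c/k_n$ | $\mathcal N\big(0,\frac{2c}{nk_n}\big)$ | $\mathcal N\big(0,\frac{2c}{nk_n}+\frac{R_n}{n^2}\big)$ for $R_n=o(n)$ |
| $1+c/k_n$ | $\frac{2c}{k_n\rho_n^n}\,\mathcal C$ | $e^{R_n/2}\frac{2c}{k_n\rho_n^n}\,\mathcal C$ for $R_n=o(n/k_n)$ |

The two limits in (2) are therefore robust to very different degrees. Slow mean reversion can be measured with homoskedastic precision through crises, variance breaks and isolated spikes. The growth rate of a bubble cannot: a variance ratio of four already doubles the worst-case error of the best estimator.

### 1.2 Our Contributions

Theorems 3.5 and 3.6 concern a feasible estimator, defined by convex minimization, with the usual weighted-regression standard error. For $k_n=n^\gamma$, its interval is valid whenever the log-volatility is of order $n^\beta$ with $\beta<1-\gamma$. To first order it is never longer than the homoskedastic least-squares interval. This is a counterpart, for volatility paths, of the Chernoff–Savage property of rank methods for error densities (Chernoff and Savage, 1958; Hallin, 1994).

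Theorems 3.7 and 4.1 prove the two minimax laws in the table. Section 5 shows that the homoskedastic accuracy cannot be guaranteed at a fixed root, or when volatility responds to the level of the series.

We assume symmetric errors, which Sarkar and Wells do not, so the two sets of assumptions are not nested. All our results are asymptotic.

Section 2 gives the assumptions and the estimator. Sections 3 and 4 treat the two regimes, Section 5 examines the assumptions, and Section 6 concludes. Proofs are in the Appendix.

### 1.3 Notations

We put $u_0=y_0$, $\Delta y_t=y_t-y_{t-1}$ and $\mathcal M=\sigma(y_0,|u_1|,\dots,|u_n|)$. The variable $Z$ is standard normal, with distribution function $\Phi$. A *loss* is a bounded, continuous, even function $l\ge0$ that is nondecreasing on $[0,\infty)$. The constant $C$ may change from line to line. All distributions may depend on $n$, and we often drop that index.

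## 2 Arbitrary volatility and key assumptions

Define

$$S_t=\sum_{j=0}^t\rho^{2(t-j)}u_j^2,\qquad W_t=\frac{y_t}{\sqrt{S_t}},\qquad \tau_t=\log(\rho^{-2t}S_t).\tag{3}$$

The sequence $\tau_t$ is nondecreasing. Let $h=h_n\to\infty$ be a smoothing length chosen by the user.

**Assumptions.**

**B1. Symmetric signs.** We have $y_0\ne0$ and $u_t=|u_t|\xi_t$, where $\xi_1,\dots,\xi_n$ are independent fair signs, independent of $\mathcal M$.

**B2. Nearly stationary root.** $\rho=1-c/k_n$ with $c>0$.

**B3. Range.** For some constants $R_n\ge1$, with probability tending to one,
$$\max_{k_n\le s,t\le n}\log(S_t/S_s)\le R_n.$$
Moreover, $h^p=o(k_n)$ and $h^pk_nR_n=o(n)$ for every fixed $p$.

Assumption B1 holds if $u_t=\sigma_t\varepsilon_t$ with independent symmetric $\varepsilon_t$, where $\sigma_t$ is any function of the past $|\varepsilon_s|$ and of variables independent of $\varepsilon$. This includes stochastic volatility, GARCH and deterministic breaks. A series that starts at zero can be started at its first nonzero value.

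Suppose $k_n=n^\gamma$ with $0<\gamma<1$, and take $h=\log n$. Since $u_t^2\le S_t\le(n+1)\max_j u_j^2$, Assumption B3 holds whenever
$$\max_t|\log u_t^2|=O_p(n^\beta)\quad\text{for some }\beta<1-\gamma .$$
In the Sarkar–Wells model, $\max_t|\log\sigma_t^2|^2=O_p(\min\{n,(1-\phi_n)^{-1}\}\log n)$. With Gaussian $\varepsilon_t$, B3 thus permits $(1-\phi_n)^{-1}$ to be as large as $n^{2(1-\gamma)-\epsilon}$. It permits $\phi_n=1$ when $\gamma<1/2$.

We now define the estimator. Put $\lambda=1-1/h$. For $\kappa>0$ and $1\le T\le n$, let

$$H_0=y_0^2,\qquad H_t=\lambda H_{t-1}+(\Delta y_t)^2+\kappa y_{t-1}^2,\tag{4}$$

$$\tilde\rho_T(\kappa)=\arg\min_r\sum_{t=1}^T\Big\{1+\frac{(y_t-ry_{t-1})^2}{H_{t-1}}\Big\}^{1/2}.\tag{5}$$

Here $H_t/h$ is the familiar exponentially weighted variance filter, with a floor governed by $\kappa$. The criterion is a pseudo-Huber loss and is strictly convex. The floor is chosen in a preliminary pass:

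$$\hat\kappa=\max\Big\{\frac{|1-\tilde\rho_n(1/n)|}{h},\frac1n\Big\},\qquad \tilde\rho=\tilde\rho_n(\hat\kappa),\qquad \hat I=\sum_{t=1}^n\frac{y_{t-1}^2}{H_{t-1}(\hat\kappa)/h}.\tag{6}$$

The idea of the proof is as follows. The information in observation $t$ is roughly $W_{t-1}^2/(\tau_t-\tau_{t-1})$, and $W_t^2$ has mean one. The increments of $\tau$ have a total that volatility can hardly change:

$$\tau_t-\tau_s=-2(t-s)\log\rho+\log(S_t/S_s).\tag{7}$$

Positive numbers with a given sum have the smallest sum of reciprocals when they are equal. Fluctuating volatility should therefore only add information. The difficulty is that $H_t/h$ need not be close to the true variance. We replace consistency of the filter by an inequality that holds on every sample path.

## 3 Minimax inference in nearly stationary regime

Write $\psi(x)=x/\sqrt{1+x^2}$, $M=1+1/\kappa$, and
$$w_t=\frac{y_t}{\sqrt{H_t}},\qquad x_t=\frac{u_t}{\sqrt{H_{t-1}}},\qquad g_t=1-\frac{\lambda H_{t-1}}{H_t}.$$
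The score of (5), its quadratic variation and its approximate slope are
$$G_T=\sum_{t=1}^Tw_{t-1}\psi(x_t),\qquad K_T=\sum_{t=1}^Tw_{t-1}^2\psi(x_t)^2,\qquad D_T=\sum_{t=1}^Tw_{t-1}^2 .$$

**Lemma 3.1.** *On every sample path, $w_t^2\le M$ and the following hold.*

*(a) $\sum_{t\le T}w_{t-1}^2g_t\le D_T/h+2\sqrt{nD_T}$.*

*(b) $K_T\le\{1+(1-\rho)^2/\kappa\}\{D_T/h+2\sqrt{nD_T}\}$.*

*(c) If $\epsilon_T:=3K_T/D_T+12MG_T^2/D_T^2\le1/2$, then $|D_T(\tilde\rho_T(\kappa)-\rho)-G_T|\le2\epsilon_T|G_T|$.*

Part (b) will show that the sandwich variance $K_n/D_n^2$ is asymptotically at most the nominal variance $1/(hD_n)$.

The next two lemmas serve both main theorems, so we state them under general conditions. Let $q=q_n>0$ be nonrandom. Put $\Lambda=nq$, $n_0=\lceil n/h^4\rceil$ and $\mathcal T=\{n_0,\dots,n-1\}$.

- **(C1)** $|1-\rho|=O(q)$, and $h^pq\to0$ and $h^p/\Lambda\to0$ for every $p$.
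- **(C2)** $\tau_n-\tau_{n_0}\le(1+o_p(1))\Lambda$.
- **(C3)** For each $\epsilon>0$ there is $\delta>0$ such that, for all $\mathcal M$-measurable sets $Q=Q_n\subset\mathcal T$,
$$\limsup_n\mathbb P\Big(|Q|\ge\epsilon n,\ \sum_{t\in Q}W_t^2\le\delta n\Big)\le\epsilon .$$

We show in the Appendix that B1–B3 imply these conditions with $q=2c/k_n$.

**Lemma 3.2.** *Under B1 and (C1)–(C3), for nonrandom $\kappa=o(q)$,*
$$hD_n\ge(1-o_p(1))\,n^2/\Lambda .$$

**Lemma 3.3.** *Under B1 and (C1)–(C3), $\tilde\rho_n(1/n)-\rho=O_p(\sqrt\Lambda/n)$.*

Gaussian critical values also require the quadratic variation to concentrate. The floor in (4) ensures this by preventing one quiet episode from dominating the sample.

**Lemma 3.4.** *Under B1–B3, with $\kappa=(1-\rho)/h$, both $D_n-\mathbb E[D_n\mid\mathcal M]$ and $K_n-\mathbb E[K_n\mid\mathcal M]$ are $o_p(nk_n/h^2)$.*

**Theorem 3.5.** *Under B1–B3, the quantities in (6) have the following properties.*

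*(a) $\hat I\ge(1-o_p(1))\,nk_n/(2c)$.*

*(b) There are $\mathcal M$-measurable $v_n\in[0,1]$ such that the Lévy distance between $\mathcal N(0,v_n)$ and the conditional law of $\hat I^{1/2}(\tilde\rho-\rho)$ given $\mathcal M$ tends to zero in probability.*

**Theorem 3.6.** *Under B1–B3, for every $z>0$, each of the intervals*
$$\tilde\rho\pm z\hat I^{-1/2},\qquad \tilde\rho\pm z\sqrt{2|1-\tilde\rho|/n}$$
*covers $\rho$ with probability at least $2\Phi(z)-1-o(1)$. Each has half-length at most $(1+o_p(1))z\sqrt{2c/(nk_n)}$.*

*If $\rho=1-n^{-\gamma}$ and $\tilde\gamma=-\log|1-\tilde\rho|/\log n$, then the interval*
$$\tilde\gamma\pm \frac{z\sqrt2}{n^{(1-\tilde\gamma)/2}\log n}$$
*satisfies the same coverage bound for $\gamma$.*

The second and third intervals are those of Sarkar and Wells (2025, Theorem 3.6), with $\tilde\rho$ in place of least squares. Their formulas thus survive without a volatility model once the estimator is changed. The intervals may be conservative.

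We next find the exact effect of the range. Let

$$u_t=\sigma_t\varepsilon_t\quad(0\le t\le n),\qquad \sigma\in\mathcal V(R)=\Big\{\sigma\in(0,\infty)^{n+1}:\ \max_t\sigma_t^2\le e^R\min_t\sigma_t^2\Big\},\tag{8}$$

where the $\varepsilon_t$ are i.i.d. from a fixed symmetric continuous distribution with variance one. Random volatility independent of $\varepsilon$ is covered by conditioning. For a set $\Theta_n$ of roots and a scale $\delta_n$, define the minimax risk

$$\mathfrak R_n=\inf_{\check\rho}\ \sup_{\rho\in\Theta_n,\ \sigma\in\mathcal V(R_n)}\mathbb E\,l\Big(\frac{\check\rho-\rho}{\delta_n}\Big),$$

where the infimum is over all estimators, randomized ones included.

**Theorem 3.7.** *Let $\rho_n=1-c/k_n$ with $c\ge0$, and let $R_n\ge0$. Suppose that $\Lambda_n=2cn/k_n+R_n$ satisfies $\Lambda_n\to\infty$ and $\Lambda_n=o(n)$. Put*
$$\delta_n^2=\frac{2c}{nk_n}+\frac{R_n}{n^2},\qquad \Theta_n=\{\rho:|\rho-\rho_n|\le\Lambda_n^{1/4}\delta_n\}.$$

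*(a) There is a randomized estimator $\rho^*$, constructed from the data and $\Lambda_n$, such that $(\rho^*-\rho)/\delta_n\Rightarrow\mathcal N(0,1)$ uniformly over $\rho\in\Theta_n$ and $\sigma\in\mathcal V(R_n)$.*

*(b) If the $\varepsilon_t$ are Gaussian, then $\mathfrak R_n\to\mathbb E\,l(Z)$ for every loss $l$.*

For $c>0$, the homoskedastic variance is therefore uniformly attainable if and only if $R_n=o(n/k_n)$. In that range constant volatility is least favorable, and beyond it the exponential trend $\sigma_t^2=e^{R_nt/n}$ is. In particular, the range allowed by B3 is sharp up to the slowly growing factor $h^p$.

The randomization in (a) only adds enough noise to make the limit exactly standard normal. For Gaussian innovations with $c>0$, $k_n=n^\gamma$ and $R_n\le n^\beta$, where $0<\beta<1-\gamma$, Theorem 3.5 applies along every sequence in $\Theta_n\times\mathcal V(R_n)$. The nonrandomized estimator $\tilde\rho$ with $h=\log n$ is then itself asymptotically minimax, and it uses no knowledge of $c$, $\gamma$ or $\beta$.

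## 4 Minimax inference in mildly explosive regime

Above unity, the size of the regressor is set by the first shocks, while the relevant noise comes from the last ones. Nothing averages over the sample, and the ratio of late to early variance enters directly. Yu and Kejriwal (2024) study least-squares inference under unconditional heteroskedasticity in this regime. The next theorem shows that no estimator improves on least squares in the worst case.

**Theorem 4.1.** *Consider (8) with Gaussian $\varepsilon_t$. Let $\rho_n=1+c/k_n$, where $c>0$, $k_n\to\infty$ and $k_n=o(n)$, and let $0\le R_n=o(n/k_n)$. Put*
$$\delta_n=e^{R_n/2}\frac{2c}{k_n\rho_n^n},\qquad \Theta_n=\{\rho:|\rho-\rho_n|\le\delta_n n/k_n\}.$$
*Then $\mathfrak R_n\to\mathbb E\,l(\mathcal C)$ for every loss $l$, and least squares attains this limit.*

## 5 Scope of the results

Least squares does not have the property in Theorem 3.6.

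**Example 5.1.** Let $\rho=1-c/k_n$ with $k_n=n^\gamma$, $0<\gamma<1$, and put $m=\lfloor n/2\rfloor$. Take $y_0=1$, independent fair signs, $|u_m|=|u_{m+1}|=n$, and $|u_t|=1$ otherwise. Then B1–B3 hold with $h=\log n$.

Here $\sum y_{t-1}u_t=u_mu_{m+1}+O_p(n\sqrt{k_n})$ and $\mathbb E\sum y_{t-1}^2=O(n^2k_n)$. Hence $1/(k_n|\hat\rho-\rho|)=O_p(1)$. Least squares does not estimate $c$ consistently, and the coverage of $\hat\rho\pm z\sqrt{2|1-\hat\rho|/n}$ tends to zero.

The root must also approach unity. At a fixed root, the homoskedastic variance $1-\rho^2$ is not attainable over any nontrivial range.

**Proposition 5.2.** *Consider (8) with Gaussian $\varepsilon_t$. Fix $|\rho_0|<1$ and $R_n=R>0$. Let $\delta_n=n^{-1/2}$ and $\Theta_n=\{|\rho-\rho_0|\le n^{-1/4}\}$. There is $v>1-\rho_0^2$ such that $\liminf\mathfrak R_n\ge\mathbb E\,l(\sqrt vZ)$ for every loss $l$.*

Finally, B1 cannot be weakened to conditional symmetry of $u_t$ given the past. The example is a variant of the double autoregression of Ling (2004).

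**Proposition 5.3.** *Let $y_0=1$ and $u_t=\sigma_t\varepsilon_t$, with i.i.d. standard Gaussian $\varepsilon_t$ and $\sigma_t=1+b|y_{t-1}|$. For small fixed $b>0$, $\max_t|\log\sigma_t|=O_p(\log n)$ uniformly in $\rho\in[0,1]$. Yet two roots at distance $o(n^{-1/2})$ are asymptotically indistinguishable.*

## 6 Conclusion

For symmetric errors, the volatility-free Gaussian law in the nearly stationary regime is the minimax law over all volatility paths with log-range $o(n/k_n)$. The reason is identity (7), in which volatility enters only through a logarithm. The Cauchy law above unity has no such protection. We do not know whether the minimax variance in Theorem 3.7 remains attainable when the innovations have an unknown skewed distribution.

## A Appendix

Put $\theta=1-\rho$ and $\mathcal F_t=\mathcal M\vee\sigma(\xi_1,\dots,\xi_t)$. A prime on an expectation, variance or covariance denotes conditioning on $\mathcal M$.

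Under B1, each increment of $G$ is $\xi_t$ times an $\mathcal F_{t-1}$-measurable variable. So $G$ is a martingale with predictable variation $K$ and increments bounded by $\sqrt M$. We use the martingale central limit theorem in the following form: if the predictable variation converges in probability to a constant $v\ge0$ and the conditional Lindeberg condition holds, the limit is $\mathcal N(0,v)$ (Hall and Heyde, 1980, Corollary 3.1).

Given $\mathcal M$, $|W_t|$ has the law of the absolute value of a normalized Rademacher sum. Also $\mathbb E[W_t^2-1\mid\mathcal F_s]=e^{-(\tau_t-\tau_s)}(W_s^2-1)$ for $s\le t$. Hence

$$\mathbb E'W_t^2=1,\qquad \mathbb E'W_t^4\le3,\qquad 0\le\operatorname{Cov}'(W_s^2,W_t^2)\le2e^{-(\tau_t-\tau_s)}.\tag{A.1}$$

### A.1 Proof of Theorems 3.5 and 3.6

**Proof of Lemma 3.1.** We have $w_0^2=1$. By Cauchy–Schwarz, $y_t^2\le M\{(\Delta y_t)^2+\kappa y_{t-1}^2\}\le MH_t$.

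(a) Put $F=\sum_{t\le T}y_{t-1}^2/H_t$. Since $|w_t|\le|y_{t-1}|/\sqrt{H_t}+1$ and $|w_0|=1$, Minkowski's inequality gives $\sqrt{D_T}\le\sqrt F+\sqrt n$. Thus $F\ge D_T-2\sqrt{nD_T}$. The sum in (a) equals $D_T-\lambda F$, and the bound follows.

(b) Let $a=(\Delta y_t)^2+\kappa y_{t-1}^2$ and $b=1+\theta^2/\kappa$. Cauchy–Schwarz gives $u_t^2=(\Delta y_t+\theta y_{t-1})^2\le ba$. Therefore
$$\psi(x_t)^2=\frac{u_t^2}{H_{t-1}+u_t^2}\le\frac{ba}{\lambda H_{t-1}+a}=b\,g_t ,$$
and (a) applies.

(c) The estimator is the zero of $f(r)=\sum_{t\le T}w_{t-1}\psi(x_t-(r-\rho)w_{t-1})$, and $f(\rho)=G_T$. We have $1\ge\psi'=(1-\psi^2)^{3/2}\ge1-\frac32\psi^2$ and $\psi(x-d)^2\le2\psi(x)^2+2d^2$. So for $|r-\rho|\le2|G_T|/D_T$,
$$(1-\epsilon_T)D_T\le-f'(r)\le D_T .$$
The zero therefore lies in this interval, and the mean value theorem gives the claim. ∎

**Proof of Lemma 3.2.** Put $\mu=\lambda/\rho^2$. By (C1), $1-\mu\sim1/h$. Define
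$$P_t=S_t^{-1}\sum_{j=0}^t\lambda^{t-j}u_j^2\in[0,1],\qquad p_t=u_t^2/S_t=1-e^{-(\tau_t-\tau_{t-1})}.$$
Then $P_t\le\mu P_{t-1}+p_t$. We sum this using $p_t\le\tau_t-\tau_{t-1}$, the logarithmic bound familiar from Lai and Wei (1982). By (C2),

$$\sum_{t\in\mathcal T}P_t\le\frac{1+\tau_n-\tau_{n_0}}{1-\mu}\le(1+o_p(1))h\Lambda .\tag{A.2}$$

For fixed $s$, put $d_t=e^{-(\tau_t-\tau_s)}$. Then $d_tP_t\le\mu d_{t-1}P_{t-1}+d_{t-1}-d_t$ for $t>s$, so $\sum_{t\ge s}d_tP_t\le2/(1-\mu)$. By (A.1), any $\mathcal M$-measurable weights $0\le a_t\le P_t$ satisfy $\operatorname{Var}'(\sum_{\mathcal T}a_tW_t^2)\le Ch\sum_{\mathcal T}P_t$. Hence

$$\sum_{t\in\mathcal T}a_t(W_t^2-1)=O_p(h\sqrt\Lambda).\tag{A.3}$$

Since $\Delta y_j=u_j-\theta y_{j-1}$, Minkowski's inequality gives

$$\sqrt{H_t/S_t}\le\sqrt{P_t}+\sqrt{(\kappa+\theta^2)Y_t},\qquad Y_t=\rho^{-2}\sum_{j=1}^t\mu^{t-j}W_{j-1}^2 .\tag{A.4}$$

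Here we used $S_t\ge\rho^{2(t-j+1)}S_{j-1}$. By (A.1), $\mathbb E'[W_t^2Y_t]\le Ch$. Also $\kappa+\theta^2=o(q)$. Write $W_t^2=|w_t|\cdot|W_t|\sqrt{H_t/S_t}$ and apply Cauchy–Schwarz. Simultaneously for all $A\subset\mathcal T$,

$$\sum_{t\in A}W_t^2\le\sqrt{D_n}\,\Big\{\Big(\sum_{t\in A}P_tW_t^2\Big)^{1/2}+o_p(\sqrt{h\Lambda})\Big\}.\tag{A.5}$$

Now take $A=\{t\in\mathcal T:P_t\ge q\}$ and $Q=\mathcal T\setminus A$. With $a_t=q\mathbf 1_A(t)$, (A.3) gives $\sum_AW_t^2=|A|+O_p(nh/\sqrt\Lambda)=|A|+o_p(n)$. With $a_t=P_t$, (A.2) and (A.3) give $\sum_{\mathcal T}P_tW_t^2\le(1+o_p(1))h\Lambda$. Finally, $\sum_QP_tW_t^2\le q\sum_{\mathcal T}W_t^2=O_p(\Lambda)$. Applying (A.5) to $A$ and to $Q$ yields
$$|A|\le(1+o_p(1))\sqrt{h\Lambda D_n}+o_p(n),\qquad \sum_{t\in Q}W_t^2\le o_p(1)\sqrt{h\Lambda D_n}.$$

Consider the event $E_\epsilon=\{\sqrt{h\Lambda D_n}\le(1-3\epsilon)n\}$. On $E_\epsilon$, outside a set of vanishing probability, $|Q|\ge\epsilon n$ and $\sum_QW_t^2\le\delta n$ for any fixed $\delta>0$. By (C3), $\limsup\mathbb P(E_\epsilon)\le\epsilon$. These events increase as $\epsilon$ decreases, so each has probability tending to zero. ∎

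**Proof of Lemma 3.3.** Here $\kappa=1/n=o(q)$ and $M=n+1$. For at least one value of $\xi_t$ we have $|\Delta y_t|\ge|u_t|$, and hence $g_t\ge\psi(x_t)^2$. Thus $\mathbb E[g_t\mid\mathcal F_{t-1}]\ge\psi(x_t)^2/2$.

Put $X_t=w_{t-1}^2g_t/M\in[0,1]$. Since $e^{-x}\le1-x/2$ on $[0,1]$,
$$\mathbb E\exp\sum_{t\le n}\big(\tfrac12\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t\big)\le1 .$$
It follows that $K_n\le4\sum w_{t-1}^2g_t+O_p(n)$. By Lemmas 3.1(a) and 3.2, and because $h^3q\to0$, the event
$$E=\{K_n\le5D_n/h,\ \ hD_n\ge n/(2q)\}$$
has probability tending to one.

Next, $\cosh x\le e^{x^2/2}$ gives $\mathbb E\exp(aG_n-a^2K_n/2)\le1$ for all real $a$. We argue as in de la Peña (1999). Taking $a=\pm\delta h/5$ gives
$$\mathbb P(|G_n|\ge\delta D_n,\ E)\le2\exp\{-\delta^2n/(20q)\}.$$
So $G_n/D_n=O_p(\sqrt{q/n})$, and $\epsilon_n=O_p(1/h+q)$. Lemma 3.1(c) completes the proof. ∎

**A reduction.** For the rest of this subsection assume B1–B3, and put
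$$q=2c/k_n,\qquad \kappa_n=\theta/h,\qquad b_n=n/(h^2q).$$
It suffices to treat an arbitrary nonrandom sequence of values of $(y_0,|u_1|,\dots,|u_n|)$ obeying the bound in B3. A conclusion that holds along every such sequence holds uniformly over these values, and then under B3 by conditioning.

Condition (C1) is immediate. By (7),

$$\big|\tau_t-\tau_s-2(t-s)|\log\rho|\big|\le R_n\qquad(k_n\le s\le t\le n).\tag{A.6}$$

Since $n_0\ge k_n$ eventually and $R_n=o(\Lambda)$, (C2) holds. By (A.1) and (A.6), any $Q\subset\mathcal T$ satisfies
$$\operatorname{Var}\sum_{t\in Q}W_t^2\le4n\sum_{j\ge0}\min\{1,e^{R_n-2j|\log\rho|}\}\le Cnk_nR_n=o(n^2).$$
The sum has mean $|Q|$, so (C3) holds.

**Proof of Lemma 3.4.** Let $U_t\in[0,1]$ denote either $w_t^2/M$ or $w_t^2\psi(x_{t+1})^2/M$. Since $M\sim2h/q$, it suffices to show that
$$\sum_{t=0}^{n-1}(U_t-\mathbb EU_t)=o_p(n/h^3).$$
We approximate $U_t$ by a function of recent signs. Put
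$$\ell=\Big\lceil\frac{R_n+1}{2|\log\rho|}\Big\rceil,\qquad J=\lceil h^8\rceil,\qquad L=2J\ell .$$
By B3, $h^pL=o(n)$ for every $p$. By (A.6), $\tau$ increases by at least one over any $\ell$ steps after time $k_n$.

Fix $t\ge k_n+L$, and put $s=t-L$ and $V=\rho^{2L}S_s$. Let $y^\circ_j=\sum_{i=s+1}^j\rho^{j-i}u_i$, which is zero for $j\le s$. Define $U_t^\circ$ as $U_t$, using the path $y^\circ$ and the same $|u_{t+1}|$. Set $U_t^\circ=0$ if the resulting filter value is zero. Then $U_t^\circ$ depends only on $\xi_{t-L+1},\dots,\xi_t$.

*Step 1: a Lipschitz bound.* Write $\|v\|$ for the value of $\sqrt{H_t}$ computed from a path $v$. This is a seminorm, and $|v_t|\le\sqrt M\|v\|$. Put $r=\|y-y^\circ\|/\|y\|$. If $\|y^\circ\|>0$, replacing $y$ by $y^\circ$ changes $w_t$ by at most $2\sqrt M r$. It changes $|\psi(x_{t+1})|=|u_{t+1}|/(u_{t+1}^2+\|y\|^2)^{1/2}$ by at most $r$. Hence
$$|U_t-U_t^\circ|\le6r\le6\sqrt M\,\|y-y^\circ\|/|y_t| .$$
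If $\|y^\circ\|=0$, then $r\ge1$ and the bound is trivial.

*Step 2: the numerator.* The path $y-y^\circ$ equals $y_j$ for $j\le s$ and $\rho^{j-s}y_s$ afterwards. Thus
$$\|y-y^\circ\|^2=\lambda^LH_s+(\kappa_n+\theta^2)y_s^2\sum_{j=s+1}^t\lambda^{t-j}\rho^{2(j-1-s)}.$$
By (A.4), $\mathbb EH_s\le CS_s$. Also $\mu^L\le Ch/L\le Cq$. Therefore
$$\mathbb E\|y-y^\circ\|^2\le CV(\mu^L+\kappa_nh)\le CqV .$$

*Step 3: the denominator.* Write $y_t=\rho^Ly_s+\sum_{i=1}^{2J}X_i$, where $X_i$ is the sum of $\rho^{t-j}u_j$ over $s+(i-1)\ell<j\le s+i\ell$. The summands are independent, the $X_i$ are symmetric, and
$$\operatorname{Var}X_i=\rho^{2t}\big(e^{\tau_{s+i\ell}}-e^{\tau_{s+(i-1)\ell}}\big)\ge Ve^{i-1}.$$
Put $a=e^{J/2}\sqrt V/2$. For $i>J$, the Paley–Zygmund inequality gives $\mathbb P(|X_i|>a)\ge3/16$. By symmetry, $X_i$ puts mass at most $29/32$ on any closed interval of length $2a$.

Let $\mathcal Q(X)$ be the largest mass that $X$ puts on such an interval. The Kolmogorov–Rogozin inequality states that $\mathcal Q(\sum X_i)\le C\{\sum(1-\mathcal Q(X_i))\}^{-1/2}$ for independent summands, with an absolute constant $C$ (Rogozin, 1961). It gives $\mathbb P(|y_t|\le a)\le CJ^{-1/2}$.

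Combining the three steps,
$$\mathbb E|U_t-U_t^\circ|\le CJ^{-1/2}+C\sqrt h\,e^{-J/2}\le Ch^{-4}.$$
The $U_t^\circ$ are bounded by one and are independent at lags of $L$ or more. Their sum therefore has variance at most $2nL$. Consequently,
$$\mathbb E\Big|\sum_{t=0}^{n-1}(U_t-\mathbb EU_t)\Big|\le k_n+L+1+Cnh^{-4}+\sqrt{2nL}=o(n/h^3).\qquad∎$$

**Proof of Theorem 3.5.** First take $\kappa=\kappa_n$, and let $\bar D$ and $\bar K$ be the means of $D_n$ and $K_n$. Lemmas 3.2 and 3.4 give
$$\bar D\ge(1-o(1))hb_n,\qquad D_n/\bar D\to_p1,\qquad h(K_n-\bar K)/\bar D\to_p0 .$$
Since $\theta^2/\kappa_n\to0$ and $h^3q\to0$, Lemma 3.1(b) gives $hK_n/D_n\le1+o_p(1)$. Hence $h\bar K/\bar D\le1+o(1)$. Put $v_n=\min\{1,h\bar K/\bar D\}$.

The martingale $\sqrt{h/\bar D}\,G_n$ has predictable variation $v_n+o_p(1)$. Its increments are uniformly $O(\sqrt{h^3/n})$. Apply the central limit theorem along subsequences on which $v_n$ converges. It follows that the Lévy distance between the law of this martingale and $\mathcal N(0,v_n)$ tends to zero.

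We now replace $\kappa_n$ by $\hat\kappa$. Lemma 3.3 gives $\hat\kappa/\kappa_n\to_p1$, because $\sqrt\Lambda/n=o(\theta)$. Write $\kappa=\kappa_ne^z$. The filter $H_t$ is affine in $\kappa$ with nonnegative coefficients, so $0\le\partial_z\log H_t\le1$. Thus $D_n$ and $K_n$ change by factors between $e^{-2|z|}$ and $e^{2|z|}$.

The $t$th increment of $G_n$ is $y_{t-1}u_t\{H_{t-1}(H_{t-1}+u_t^2)\}^{-1/2}$. Differentiating in $z$ multiplies it by an $\mathcal F_{t-1}$-measurable factor in $[-1,0]$. So $\partial_zG_n$ is a martingale sum, and $\mathbb E(\partial_zG_n)^2\le e^2\bar K$ for $|z|\le1$. Integrating in $z$, for $\epsilon\le1$,
$$\mathbb E\sup_{|z|\le\epsilon}|G_n(\kappa_ne^z)-G_n(\kappa_n)|\le2e\epsilon\sqrt{\bar K}.$$
Hence $G_n(\hat\kappa)-G_n(\kappa_n)=o_p(\sqrt{\bar D/h})$. Also $\hat I=(1+o_p(1))h\bar D$, which proves (a).

At $\kappa=\hat\kappa$ we have $\epsilon_n=O_p(1/h+h/n)$. Lemma 3.1(c) then gives
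$$\hat I^{1/2}(\tilde\rho-\rho)=\sqrt{h/\bar D}\,G_n(\kappa_n)+o_p(1),$$
which proves (b). ∎

**Proof of Theorem 3.6.** Since $v_n\le1$, Theorem 3.5(b) gives
$$\liminf_n\mathbb P(\hat I^{1/2}|\tilde\rho-\rho|\le z)\ge2\Phi(z)-1\qquad\text{for every }z>0 .$$
By part (a), $\tilde\rho-\rho=O_p((nk_n)^{-1/2})=o_p(\theta)$, so $(1-\tilde\rho)/\theta\to_p1$. The claims for both intervals for $\rho$ now follow from (a) and the continuity of $\Phi$. The claim for $\gamma$ follows from $(\tilde\gamma-\gamma)\log n=(1+o_p(1))(\tilde\rho-\rho)/\theta$. ∎

### A.2 Proof of Theorem 3.7

**Part (a).** It suffices to consider an arbitrary sequence $(\rho,\sigma)\in\Theta_n\times\mathcal V(R_n)$. Take $\Lambda=\Lambda_n$, $q=\Lambda/n$ and $h=\log\min\{\Lambda,1/q\}$. Then B1 and (C1) hold, and $\delta_n=\sqrt{q/n}$.

The weights $\rho^{-2t}\sigma_t^2$ differ by a factor of at most $\exp\{R_n+2n|\log\rho|\}$. By the law of large numbers,
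$$\tau_n-\tau_{n_0}\le R_n+2n|\log\rho|+\log\frac{\sum_{t\le n}\varepsilon_t^2}{\sum_{t\le n_0}\varepsilon_t^2}\le(1+o(1))\Lambda+4\log h+o_p(1).$$
This proves (C2).

For (C3), write $W_t=\sum a_j\varepsilon_j/(\sum a_j^2\varepsilon_j^2)^{1/2}$ with nonrandom $a_j$ satisfying $\sum a_j^2=1$. By Markov's inequality,
$$\mathbb P(|W_t|\le d)\le d+\mathbb P\Big(\Big|\sum a_j\varepsilon_j\Big|\le\sqrt d\Big).$$
If $\max|a_j|\ge d^{1/4}$, the last probability is at most $\sup_x\mathbb P(|\varepsilon_1-x|\le d^{1/4})$. This tends to zero with $d$, because the distribution is continuous. If $\max|a_j|<d^{1/4}$, the probability tends to zero with $d$ by the Lindeberg theorem. Both limits are uniform in the weights.

So for small $d$, with probability at least $1-\epsilon$, at most $\epsilon n/2$ indices have $|W_t|\le d$. On that event, $|Q|\ge\epsilon n$ implies $\sum_QW_t^2>d^2\epsilon n/2$. This proves (C3).

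Take $\kappa=q/h$ and $b_n=n/(h^2q)$. Following Lai and Siegmund (1983), we stop when the observed information reaches a target:
$$T=\min\{t:D_t\ge hb_n\}\wedge n .$$
Then $D_T\le hb_n+M$, and $M/b_n=O(h^3/n)$. Lemma 3.2 gives $D_T/(hb_n)\to_p1$. Lemma 3.1(b) gives the nonrandom bound $K_T\le(1+o(1))b_n$. Hence $G_T=O_p(\sqrt{b_n})$, and Lemma 3.1(c) yields
$$(\tilde\rho_T(\kappa)-\rho)/\delta_n=G_T/\sqrt{b_n}+o_p(1).$$

Let $\hat K$ be $K_T$ with each $u_t$ replaced by $y_t-\tilde\rho_T(\kappa)y_{t-1}$. Since $\psi$ is 1-Lipschitz,
$$|\hat K^{1/2}-K_T^{1/2}|\le|\tilde\rho_T(\kappa)-\rho|\sqrt{MD_T}=o_p(\sqrt{b_n}).$$
With $\zeta\sim\mathcal N(0,1)$ independent of the data, define
$$\rho^*=\tilde\rho_T(\kappa)+\delta_n(1-\hat K/b_n)_+^{1/2}\,\zeta .$$
Then
$$(\rho^*-\rho)/\delta_n=G_T/\sqrt{b_n}+(1-K_T/b_n)_+^{1/2}\zeta+o_p(1).$$
Write $\zeta$ as a sum of $n$ independent $\mathcal N(0,1/n)$ variables, and append the corresponding increments to the stopped martingale. The resulting array satisfies the Lindeberg condition. Its predictable variation is $\max\{1,K_T/b_n\}\to1$. This proves (a).

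**Part (b).** Part (a) gives $\limsup\mathfrak R_n\le\mathbb E\,l(Z)$. For the lower bound we use the local asymptotic minimax theorem (Hájek, 1972; Jeganathan, 1983), in the following form.

Suppose that, for each real $v$, the log-likelihood ratio of $\rho_n+v\delta_n$ to $\rho_n$ is $v\Gamma_n-v^2\mathcal J_n/2+o_p(1)$. Suppose also that $(\Gamma_n,\mathcal J_n)\Rightarrow(\sqrt{\mathcal J}Z,\mathcal J)$ under $\rho_n$, with $\mathcal J>0$ independent of $Z$. Then every sequence of estimators satisfies

$$\lim_{A\to\infty}\liminf_n\sup_{|\rho-\rho_n|\le A\delta_n}\mathbb E\,l\big((\check\rho-\rho)/\delta_n\big)\ge\mathbb E\,l(Z/\sqrt{\mathcal J}).\tag{A.7}$$

Take the known path $\sigma_t^2=e^{R_nt/n}$. Under $\rho_n$, the series $X_t=y_t/\sigma_t$ is a homoskedastic Gaussian autoregression with root $a_n=\rho_ne^{-R_n/(2n)}$ and $X_0=\varepsilon_0$. The likelihood expansion is exact, with

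$$\Gamma_n=\delta_ne^{-R_n/(2n)}\sum X_{t-1}\varepsilon_t,\qquad \mathcal J_n=\delta_n^2e^{-R_n/n}\sum X_{t-1}^2 .\tag{A.8}$$

Here $1-a_n^2\sim q$, with $q\to0$ and $nq\to\infty$. For such roots, Phillips and Magdalinos (2007) prove that $(q/n)\sum X_{t-1}^2\to_p1$ and $\sqrt{q/n}\sum X_{t-1}\varepsilon_t\Rightarrow Z$. So (A.7) holds with $\mathcal J=1$. ∎

### A.3 Proof of Theorem 4.1

Write $k=k_n$ and $R=R_n$. Since $n\log\rho_n\sim cn/k$ and $R=o(n/k)$, we have $(n/k)^2e^R\rho_n^{-n}\to0$. In particular, $\rho^n\sim\rho_n^n$ and $\rho^2-1\sim2c/k$ uniformly on $\Theta_n$.

*Upper bound.* Take any sequence in $\Theta_n\times\mathcal V(R)$, and rescale so that $1\le\sigma_t^2\le e^R$. As in Phillips and Magdalinos (2007), put
$$U=\sum_{t=0}^n\rho^{-t}u_t,\qquad V=\sum_{t=1}^n\rho^{t-1-n}u_t,\qquad r_t=\sum_{j=t}^n\rho^{t-1-j}u_j .$$
Then $y_{t-1}=\rho^{t-1}U-r_t$.

The pair $(U,V)$ is Gaussian. Both variances are at least $k/C$, and $\operatorname{Var}V\le e^R\operatorname{Var}U$. The covariance is at most $ne^R\rho^{-n}=o(k)$, so the correlation tends to zero.

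We have $\mathbb E\sum r_t^2\le Cnke^R=o(k^2\rho^{2n})$. Separating diagonal and off-diagonal terms gives $\mathbb E|\sum r_tu_t|\le(n+C\sqrt{nk})e^R=o(k\rho^n)$. Therefore
$$\sum y_{t-1}u_t=(1+o_p(1))\rho^nUV,\qquad \sum y_{t-1}^2=(1+o_p(1))\frac{\rho^{2n}U^2}{\rho^2-1}.$$
Hence $(\hat\rho-\rho)/\delta_n=(1+o_p(1))e^{-R/2}V/U$. This sequence is tight, and every subsequential limit has the form $s\mathcal C$ with $0\le s\le1$. The maximal risk of least squares is thus at most $\mathbb E\,l(\mathcal C)+o(1)$.

*Lower bound.* Use $\sigma_t^2=e^{Rt/n}$ and (A.8) again. Now $a_n-1\sim c/k$ and $\delta_n\sim(a_n^2-1)a_n^{-n}$. The mildly explosive theorem of Phillips and Magdalinos (2007) gives $(\Gamma_n,\mathcal J_n)\Rightarrow(Z_1Z_2,Z_2^2)$, where $Z_1$ and $Z_2$ are independent standard normal variables. In (A.7), $Z/\sqrt{\mathcal J}$ is then standard Cauchy. ∎

### A.4 Proof of Propositions 5.2 and 5.3

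**Proof of Proposition 5.2.** Let $\sigma_0=1$ and $\sigma_{2j-1}^2=\sigma_{2j}^2=1+b\zeta_j$, where the $\zeta_j$ are unobserved independent fair signs. For small $b$, all these paths lie in $\mathcal V(R)$. The maximal risk is at least the risk in this mixture model. If $n$ is odd, we may supply one more observation.

The pairs $(u_{2j-1},u_{2j})$ are i.i.d. with a smooth spherical density $f$. The derivatives of $\log f$ are polynomially bounded, and $(y_{2j})$ is an ergodic autoregression with moments of all orders. A Taylor expansion, the ergodic theorem and the martingale central limit theorem give the expansion required for (A.7). The constant $\mathcal J$ is half the stationary Fisher information of one pair.

To compute it, put $s=u_1^2+u_2^2$. Then $-\nabla\log f=\omega(s)(u_1,u_2)$, where
$$\omega(s)=\mathbb E[\sigma_1^{-2}\mid s]=1+b^2(2-s/2)+O(b^4(1+s^3)).$$
If $y$ is the value preceding the pair, the score is $\omega(s)\{yu_1+\rho_0yu_2+u_1u_2\}$. Its three terms are orthogonal, and $\mathbb Ey^2=1/(1-\rho_0^2)$ in stationarity. Also $\mathbb Es=2$, $\mathbb Es^2=8(1+b^2)$ and $\mathbb Es^3=48+O(b^2)$. Hence
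$$2\mathcal J=\frac{1+\rho_0^2}{1-\rho_0^2}\cdot\frac{\mathbb E[s\omega^2]}2+\frac{\mathbb E[s^2\omega^2]}8=\frac2{1-\rho_0^2}-b^2+O(b^4).$$
For small $b$, $v=1/\mathcal J$ exceeds $1-\rho_0^2$. ∎

**Proof of Proposition 5.3.** For small $b$ and $0\le\rho\le1$, symmetry and unimodality of the Gaussian law give
$$\mathbb E|\rho+b\varepsilon_1|^{1/2}\le\mathbb E|1+b\varepsilon_1|^{1/2}=1-b^2/8+o(b^2)<1 .$$
Hence $\mathbb E|y_t|^{1/2}\le\mathbb E|y_{t-1}|^{1/2}+1$, so $\mathbb E|y_t|^{1/2}\le t+1$. A union bound gives the first claim.

The Kullback–Leibler divergence between the laws of the data under $\rho$ and $\rho'$ is
$$\frac{(\rho-\rho')^2}{2}\sum_{t=1}^n\mathbb E\frac{y_{t-1}^2}{(1+b|y_{t-1}|)^2}\le\frac{n(\rho-\rho')^2}{2b^2}.$$
This tends to zero when $\rho-\rho'=o(n^{-1/2})$. ∎
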